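# NON-NORMAL LIMITS FOR SUMS WITH A STRONG DEPENDENCY GRAPH OF DEGREE o(σ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every γ < 1/4 we construct sums of N fair coin tosses that have a dependency graph in the strong sense, with maximum degree Δ and standard deviation σ ≥ (Δ+1)(ln N)^γ, and whose standardized distributions converge to a centred Poisson law. Every infinitely divisible law with mean 0 and variance 1 arises in the same way. Thus Δ+1 = o(σ) does not imply asymptotic normality, and the Bernstein and Berry–Esseen inequalities with the true variance and scale Δ+1 are false. Known results give normality when (Δ+1) ln N = o(σ), so only the power of the logarithm remains open. The proof starts from a signed measure and adds noise that makes it positive while hardly changing the sum.

## 1. Introduction

Let

$$X=\sum_{\alpha\in\mathcal A}Y_\alpha \tag{1.1}$$

be a sum of $N$ indicator variables. Suppose that there is a graph $\Gamma$ on $\mathcal A$ such that any two disjoint subfamilies with no edge between them are independent. Write $\sigma^2=\operatorname{Var}X$, and let $\Delta_1$ be the maximum degree of $\Gamma$ plus one.

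Each summand interacts only with terms that together contribute at most $\Delta_1$ to $X$. One might therefore expect $X$ to behave like a sum of independent terms of size $\Delta_1$. It would then be asymptotically normal whenever $\Delta_1=o(\sigma)$, and it would satisfy Bernstein's inequality

$$\mathbb P(X\ge \mathbb EX+t)\le C\exp\Bigl(-\frac{ct^2}{\sigma^2+\Delta_1t}\Bigr). \tag{1.2}$$

Several results point in this direction. Janson [11], extending a method of Hoeffding [7], proved (1.2) with $\sigma^2$ replaced by its upper bound $\chi^*\sum_\alpha\operatorname{Var}Y_\alpha$, where $\chi^*$ is the fractional chromatic number of $\Gamma$. His normality criterion [10] asks that $(N/\Delta_1)^{\epsilon}\Delta_1=o(\sigma)$ for some $\epsilon>0$. For $m$-dependent sequences, with $m$ allowed to grow, he proved in [12] that $\Delta_1=o(\sigma)$ does suffice.

For general graphs, the error bounds in [2, 5, 9, 4, 8] contain terms that grow with the number of summands. For instance, Janisch and Lehéricy [9] bound the Kolmogorov distance to normality by a constant times

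$$\max\Bigl(\frac{\Delta_1}{\sigma},\ \frac{\Delta_1^2}{\sigma^3}\sum_\alpha\mathbb E|Y_\alpha-\mathbb EY_\alpha|^3\Bigr).$$

A theorem of Michelen and Sahasrabudhe [13] reduces the dependence on $N$ to a logarithm; see Proposition 2.3. They also show that the logarithm is necessary if one knows only that the generating function has no zeros near 1. This does not decide whether it is necessary for sums with a dependency graph.

We show that a power of the logarithm is necessary. In particular, both expectations above are wrong. In our examples the sum makes a bounded number of jumps on average, and each jump is much larger than $\Delta_1$.

Section 2 states the results and Section 3 proves them. Section 4 compares them with three simple examples, and Section 5 contains remarks on the method and on what remains open.

## 2. Results

**Definitions.** Let $\{Y_\alpha\}_{\alpha\in\mathcal A}$ be a finite family of random variables and $\Gamma$ a graph on $\mathcal A$.

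- Two sets of vertices are *separated* if they are disjoint and no edge joins them.
- $\Gamma$ is a *strong dependency graph* if $\{Y_\alpha\}_{\alpha\in\mathcal A_1}$ and $\{Y_\alpha\}_{\alpha\in\mathcal A_2}$ are independent whenever $\mathcal A_1$ and $\mathcal A_2$ are separated.
- $N:=|\mathcal A|$, $\Delta_1:=\Delta(\Gamma)+1$, and $X^*:=(X-\mathbb EX)/\sigma$.
- $d_K(X^*)$ is the Kolmogorov distance from $X^*$ to the standard normal law.

This is the most restrictive of the three notions of dependency graph compared in [11, Remark 5.3], and it is the usual one in normal approximation.

**Theorem 2.1.** *Let $0<\gamma<1/4$, and let $F$ be an infinitely divisible law with mean 0 and variance 1. There is a sequence of sums (1.1) with $N\to\infty$, each with a strong dependency graph and with $Y_\alpha\sim\mathrm{Be}(1/2)$ for all $\alpha$, such that*

$$\sigma\ge\Delta_1(\ln N)^\gamma\qquad\text{and}\qquad X^*\xrightarrow{\ d\ }F .$$

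**Corollary 2.2.** *Let $0\le\gamma<1/4$. Whatever the constants $C,c>0$, each of the following inequalities fails for some sum of $\mathrm{Be}(1/2)$ variables with a strong dependency graph, with $N$ arbitrarily large:*

$$\mathbb P(X\ge\mathbb EX+t)\le C\exp\Bigl(-\frac{ct^2}{\sigma^2+\Delta_1(\ln N)^\gamma t}\Bigr)\quad\text{for all }t>0, \tag{2.1}$$

$$d_K(X^*)\le C\,\Delta_1(\ln N)^\gamma/\sigma. \tag{2.2}$$

The next statement is a direct combination of [6] and [13]. We include it to show how far Theorem 2.1 could be improved.

**Proposition 2.3.** *For a sum of $N\ge2$ indicators with a strong dependency graph and $\sigma>0$, we have $d_K(X^*)\le C\Delta_1(\ln N)/\sigma$, where $C$ is an absolute constant.*

Let $\gamma_*$ be the infimum of all $\gamma$ such that $\Delta_1(\ln N)^\gamma=o(\sigma)$ implies asymptotic normality for these sums. We obtain

$$1/4\le\gamma_*\le1. \tag{2.3}$$

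## 3. Proofs

The identity

$$x^L-1=\sum_{k=1}^L\binom Lk(x-1)^k$$

writes a jump of $L$ steps as a combination of finite differences. A $k$-th difference can be spread over $k$ coordinates so that it vanishes on every proper marginal. This gives a *signed* measure with a dependency graph of bounded degree, under which the sum has large Poisson jumps.

The work is to make this measure positive without changing the sum much. We add noise of three kinds.

1. Gaussian flows along an expander. They have sum zero and conceal where a jump occurred.
2. Very rare, larger jumps, which dominate the negative terms at extreme configurations (Section 3.2).
3. A product $AZ$ of two concealed variables, with $Z$ Gaussian. After scaling it is normally negligible, but $A$ is large when the negative terms fail to cancel (Sections 3.4–3.6).

### 3.1. Conventions

Fix $\lambda>0$ and $0<\delta<1/10$. A constant $\eta=\eta(\delta)\in(0,0.001)$ will be chosen in Lemma 3.5. Let $n\to\infty$, and put

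$$\ell=\ln n,\qquad L=\lfloor\ell^{1/2-\delta}\rfloor,\qquad K=\lceil\ln\ell\rceil,\qquad m=\lceil\ell\rceil,$$

$$g^2=L^3\ell^{\delta-1},\qquad h^2=\ell^\delta g^2,\qquad D^2=L^4\ell^{-1/2},$$

$$n_0=\lceil n^\eta\rceil,\qquad n_1=\lceil n^{1/4}\rceil,\qquad \varepsilon=(n_0nn_1)^{-1}.$$

Estimates hold for large $n$, uniformly in everything except $\lambda$ and $\delta$. *Negligible* means $O(n^{-a})$ for every fixed $a$. We use the language of random variables also for finite signed measures of mass 1, with independence meaning product measure. Strong dependency graphs then make sense for signed laws, and convolution preserves them.

**Graphs and flows.** Orient the edges of a graph arbitrarily. A *flow* is a real function $f$ on the edges, $\partial f$ is its divergence, and $\Lambda=\partial\partial^T$ is the Laplacian. For a vector $x$, write $x(A)=\sum_{t\in A}x_t$, let $\bar x$ be the average of its coordinates, and let $\Pi x=x-\bar x\mathbf 1$. The Euclidean norm is $|x|$.

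There are an absolute constant $d$ and graphs $G_k$ on $[k]$, for all $k\ge1$, with degrees at most $d$ and $\Lambda\succeq(2/d)\Pi$; see [1]. In particular, at least $|A|/d$ edges leave any set $A$ with $|A|\le k/2$.

We use Hoffman's circulation theorem [15, Chapter 11] in the following form. Let $e(A)$ be the number of edges leaving $A$, and let $x^-\le x^+$, where entries of $x^-$ may be $-\infty$. A flow with all $|f_e|\le B$ and $x^-\le\partial f\le x^+$ exists if and only if

$$x^-(A)\le Be(A)\quad\text{and}\quad x^+(A)\ge-Be(A)\qquad\text{for all }A. \tag{3.1}$$

**Comparing Gaussians.** Let $\Lambda'$ be the Laplacian of an edge set $E'$. Suppose that $C\succ0$, $C'\succeq C+\frac12g^2\Lambda'$, and $x-x'=\partial f$ with $f$ supported on $E'$. Then, as measures,

$$\mathcal N(x,C)\le(\det C'/\det C)^{1/2}e^{|f|^2/g^2}\,\mathcal N(x',C'). \tag{3.2}$$

Indeed, the formula $y^TC^{-1}y=\sup_\theta(2\theta^Ty-\theta^TC\theta)$ gives

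$$(y+\partial f)^TC'^{-1}(y+\partial f)\le y^TC^{-1}y+2|f|^2/g^2.$$

**An order on measures.** Let $\mathcal F$ be the class of bounded functions $f:\mathbb R\to(0,\infty)$ for which $\ln f(s)+s^2/(2D^2)$ is convex. It contains the normal densities of variance at least $D^2$. It is invariant under translation and reflection. By Hölder's inequality, it is closed under convolution with nonzero finite positive measures.

For finite positive measures on $\mathbb R$, write $P\trianglelefteq P'$ if $\int f\,dP\le\int f\,dP'$ for all $f\in\mathcal F$. Such inequalities can be added and convolved with each other. Moreover,

$$P\trianglelefteq P',\ f\in\mathcal F\quad\Longrightarrow\quad f*P\le f*P'\ \text{ pointwise}. \tag{3.3}$$

### 3.2. Blocks

Fix $1\le k\le L$. A *block* is a copy of $G_k$, and its vertices are called *sites*. A set of sites is *small* if it has at most $k/2$ elements. For $S\subseteq[k]$, let $E(S)$ and $\Lambda_S$ be the edge set and Laplacian of the induced subgraph, and let $I_S$ be the projection onto $\mathbb R^S$. Let

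$$\mu=\mathcal N(0,2g^2\Lambda).$$

This is the law of the divergence of independent $\mathcal N(0,2g^2)$ edge variables.

An *atom* is a measure $\mathcal N(0,2g^2(\Lambda-\Lambda_S))*\vartheta$. Here $S$ is connected and not small, and $\vartheta$ is a finite signed measure on $\mathbb R^S$ whose marginals on all proper subsets of $S$ vanish. In particular, $\vartheta$ has mass 0.

**Lemma 3.1.** *If $\tau$ is a finite sum of atoms, then $G_k$ is a strong dependency graph for $\mu+\tau$.*

*Proof.* Let $A,A'$ be separated. One of them, say $A'$, is small, so every atom has zero marginal on $A'$.

Consider an atom $a$ with set $S$. If $S\not\subseteq A\cup A'$, its marginals on $A$ and on $A\cup A'$ both vanish. Otherwise $S\subseteq A$, since $S$ is connected and not small. In that case the coordinates in $A'$ depend only on Gaussian edge variables that do not meet $A$. In both cases $a_{A\cup A'}=a_A\otimes\mu_{A'}$. The same identity holds for $\mu$, and summing proves the lemma. ∎

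Let $\chi_t$ be the law of $(U+\ell^{-1/2}Z)e_t$, where $U$ is uniform on $\{0,\dots,L-1\}$ and $Z$ is an independent standard normal variable. Put

$$T=\sum_{q\subseteq[k]}\mathcal N\bigl(KL\mathbf 1_q,\ g^2\Lambda+\ell^{-k-1}I\bigr).$$

Call a measure *smooth* if it is the convolution of a positive measure with $\mathcal N(0,\ell^{-L-3}I)$.

The next lemma shows that atoms can create the large jumps in $T$, while the negative mass they leave is covered by small jumps at single sites.

**Lemma 3.2.** *The measures $T$ and $\mu*\chi_t$ are smooth. There are a finite sum of atoms $\tau$ and a number $w_0=n^{o(1)}$ such that*

$$\tau+w_0\sum_t\mu*\chi_t-T\quad\text{is smooth.}$$

*Moreover, $\tau$ is a linear combination, with absolute coefficient sum at most $n^{o(1)}$, of laws $\mathcal N(x,C)$ with $\max_t|x_t|=O(KL)$, $\|C\|=O(g^2)$ and $\mathbf 1^TC\mathbf 1\le1$.*

*Proof.* For nonempty $S$ and a site $t$, let

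$$C_S=2g^2\Lambda-g^2\Lambda_S+\ell^{-|S|-1}I_S,\qquad C^t=2g^2\Lambda+\ell^{-1}I_{\{t\}}.$$

Suppose that $S$ is connected and $\emptyset\ne S'\subseteq S$. Join each vertex of $S$ to $S'$ by a shortest path inside $S$. The Cauchy–Schwarz inequality along these paths gives

$$I_S\preceq2L\,I_{S'}+2L^2(\Lambda_S-\Lambda_{S'}).$$

Hence, for $\emptyset\ne S'\subsetneq S$ and $t\in S$,

$$C_{S'}\succeq C_S+\tfrac12g^2(\Lambda_S-\Lambda_{S'}),\qquad C^t\succeq C_S+\tfrac12g^2\Lambda_S. \tag{3.4}$$

The same path inequality, applied in the whole block, shows that all these matrices have their eigenvalues in $[\ell^{-L-2},\ell]$. This proves the first assertion.

A superscript $\circ$ will mean that $\ell^{-L-3}I$ has been subtracted from every covariance matrix. The inequalities (3.4) are unaffected by this.

Put $B=2dKL$, and let $e_S(A)$ count the edges between $A$ and $S\setminus A$. Consider a pair $(S,x)$ with $S\ne\emptyset$, $x\in\mathbb R^S$ and $s:=x(S)\in\mathbb Z$. Call it *admissible* if

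- (i) $x(A)+Be_S(A)\ge0$ for all $A\subseteq S$;
- (ii) $x(A)\le Be_S(A)-|S|$ for all small nonempty $A\subseteq S$.

A small component of $S$ would violate these conditions. So $S$ is connected and not small, and also $s\ge0$. The pairs $([k],KL\mathbf 1_q)$ are admissible because $G_k$ is an expander.

Define

$$a(S,x)=\sum_{q\subseteq S}(-1)^{|q|}\mathcal N(x-\mathbf 1_q,C_S),\qquad \Theta=L\sum_t\mu*\chi_t=\sum_t\sum_{j=0}^{L-1}\mathcal N(je_t,C^t),$$

$$w(S,s)=(2L)^s\exp\bigl(4B^2|E(S)|/g^2\bigr)\bigl(\ell^k/\det C_S^\circ\bigr)^{1/2}.$$

Each $a(S,x)$ is an atom. We claim that every admissible pair satisfies

$$\mathcal N(x,C_S^\circ)\le\sum_ic_i\,a^\circ(S_i,x_i)+w(S,s)\Theta^\circ, \tag{3.5}$$

where $c_i\ge0$, $\sum_ic_i\le w(S,s)$, and the $(S_i,x_i)$ are admissible pairs that fall under Case 1 below. We use induction on $s+|S|$.

*Case 1: $x(A)+Be_S(A)\ge|A|$ for all $A\subseteq S$.* Then $s\ge1$, and every pair $(S,x-\mathbf 1_q)$ is admissible. We have

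$$\mathcal N(x,C_S^\circ)\le a^\circ(S,x)+\sum_{q\ne\emptyset}\mathcal N(x-\mathbf 1_q,C_S^\circ).$$

The claim follows from the induction hypothesis, because

$$1+\bigl((1+1/(2L))^L-1\bigr)w(S,s)\le w(S,s).$$

*Case 2: $x(U)+Be_S(U)<|U|$ for some small $U\subseteq S$.* By (3.1), (i) and (ii), there is a flow $f$ on $E(S)$, bounded by $B$, such that $\partial f\le x$ with equality on $U$. Let $S'=S\setminus U$, let $f'$ be the restriction of $f$ to $E(S)\setminus E(S')$, and put $x'=x-\partial f'$. Then $x'$ is supported on $S'$ and has sum $s$.

The pair $(S',x')$ satisfies (i) because $x'\ge\partial(f-f')$.

For (ii), consider the edges between $U$ and $S'$. Each contributes at most $B$ to $\partial f'$ at its endpoint in $S'$. Together they contribute $-x(U)>Be_S(U)-|U|$. So the $j$ such edges that end in a given set $A\subseteq S'$ contribute at least $Bj-|U|$. For small nonempty $A$ this gives

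$$x'(A)\le Be_S(A)-|S|-Bj+|U|=Be_{S'}(A)-|S'|.$$

Now (3.2), (3.4) and the induction hypothesis for $(S',x')$ give (3.5).

*Case 3: $x(A)+Be_S(A)<|A|$ for some $A\subseteq S$ that is not small.* The set $S\setminus A$ is small, so (ii) gives $s\le x(A)+Be_S(A)<L$.

Choose a flow $f$ on $E(S)$, bounded by $B$, with $\partial f\le x$. The vector $x-\partial f$ is nonnegative and has sum $s$. Move its mass along a spanning tree to a site $t\in S$. This shows that $x-se_t$ is the divergence of a flow on $E(S)$ bounded by $2B$. By (3.2) and (3.4),

$$\mathcal N(x,C_S^\circ)\le w(S,s)\,\mathcal N(se_t,C^{t\circ})\le w(S,s)\Theta^\circ.$$

This proves (3.5).

For $s\le KL^2$ we have

$$\ln w([k],s)=O\bigl(KL^2\ln\ell+K^2\ell^{1-\delta}\bigr)=o(\ell).$$

Sum (3.5) over the pairs $([k],KL\mathbf 1_q)$ and convolve with $\mathcal N(0,\ell^{-L-3}I)$. This gives $\tau$ and $w_0$. Finally, admissibility implies $|x_t|\le dB$ when $k\ge2$, while $0\le x_1\le KL$ throughout when $k=1$. ∎

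Put $\pi_L=\lambda$ and $\pi_j=L^{-2}$ for $1\le j<L$. Define $a_1,\dots,a_L$ by

$$\sum_{k=1}^La_k(x-1)^k=\sum_{j=1}^L\pi_j(x^j-1), \tag{3.6}$$

so that $0<a_k\le(\lambda+1)2^L$. Let

$$\psi=\sum_{q\subseteq[k]}(-1)^{k-|q|}\mathcal N(L\mathbf 1_q,g^2\Lambda).$$

This is an atom. Let $\rho$ be the convolution, over the sites $t$, of the laws $(1-n^{-2})\sum_{j\ge0}n^{-2j}\chi_t^{*j}$. This is a product probability measure.

The *law of a block* is the signed measure

$$\nu=(\mu+n^{-3}\tau+\varepsilon a_k\psi)*\rho. \tag{3.7}$$

By Lemma 3.1, $G_k$ is a strong dependency graph for $\nu$.

Write $\rho=\rho_0\delta_0+\rho'$ with $\rho_0=(1-n^{-2})^k$. Decompose $\nu=\nu^0+\nu^1+\psi^0+\psi^1$, where

$$\nu^0=\rho_0\mu,\qquad\psi^0=\rho_0\varepsilon a_k\psi,\qquad\psi^1=\varepsilon a_k\psi*\rho'.$$

For a measure $\vartheta$ on $\mathbb R^k$ and $z\in\mathbb R^k$, define a measure $\vartheta_z$ on $\mathbb R$ by

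$$\int f\,d\vartheta_z=\int f\Bigl(\sum_t\omega_t\Bigr)\varphi_h(z-\omega)\,\vartheta(d\omega), \tag{3.8}$$

where $\varphi_h$ is the density of $\mathcal N(0,h^2I)$. Thus $\vartheta_z(ds)\,dz$ is the joint law of the sum and a noisy observation $z$ of $\omega$.

**Lemma 3.3.** *The measure $\nu^1$ is smooth. There is $\beta_0=\varepsilon n^{o(1)}$ such that, for all $z$,*

$$|\psi^0_z|\trianglelefteq\beta_0(\nu^0_z+\nu^1_z),\qquad|\psi^1_z|\trianglelefteq\beta_0\nu^1_z.$$

*Proof.* We have

$$\nu^1=n^{-3}\Bigl(\tau+w_0\sum_t\mu*\chi_t\Bigr)*\rho+\mu*\Bigl(\rho'-n^{-3}w_0\sum_t\chi_t*\rho\Bigr).$$

Expand the last bracket as a power series in the $\chi_t$. It has no constant term. Each coefficient is at least half of the corresponding coefficient of $\rho'$, since $Lw_0/n\le1/2$. By Lemma 3.2, $\nu^1$ is therefore smooth, and

$$\nu^0+\nu^1\ge\rho_0(\mu+n^{-3}T),\qquad\nu^1\ge\tfrac12(\mu+n^{-3}T)*\rho'. \tag{3.9}$$

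Let $q_0(\omega)=|\omega|^2/(2h^2)+(\sum_t\omega_t)^2/(2D^2)$. For $f\in\mathcal F$, the integrand $F$ in (3.8) has $\ln F+q_0$ convex. Averaging translates of $F$ preserves this property. By (3.9), it suffices to show that any such $F$ satisfies

$$\int F\,d|\psi|\le n^{o(1)}\int F\,d(\mu+n^{-3}T). \tag{3.10}$$

Put $F_1(x)=\int F\,d\mathcal N(x,g^2\Lambda)$. For $x=L\mathbf 1_q$ we have $q_0(x)\le\ell^{1-2\delta}+\ell^{1/2}$. By convexity,

$$F_1(x)\le e^{Kq_0(x)}F_1(0)^{1-1/K}F_1(Kx)^{1/K}\le n^{o(1)}\bigl(F_1(0)+n^{-3}F_1(Kx)\bigr).$$

Jensen's inequality gives $F_1(y)\le e^{\mathbb Eq_0(U)}\,\mathbb EF_1(y+U)$ for every centred Gaussian vector $U$. Apply this at $y=0$ with covariance $g^2\Lambda$, and at $y=Kx$ with covariance $\ell^{-k-1}I$. In both cases $\mathbb Eq_0(U)=O(L)$. Summing over $q$ proves (3.10). ∎

### 3.3. Cells

A *unit* consists of one block of each size $1,\dots,L$. A *cell* consists of $n_0$ units and $L$ further *reference sites*.

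Let $\omega$ have the law (3.7) on each block, independently, and let it vanish on the reference sites. Let $z=\omega+G$, where $G\sim\mathcal N(0,h^2I)$ is independent of $\omega$. Write $M_z(ds)\,dz$ for the joint law of $\sum_t\omega_t$ and $z$.

Expand $M_z$ according to the four parts of $\nu$ in each block. The term containing only factors $\nu^0$ is $p(z)\delta_0$. Here $p$ is proportional to the density of $\mathcal N(0,C)$, where

$$C=h^2I+2g^2\Lambda$$

and $\Lambda$ now denotes the Laplacian of the union of the blocks.

Let $P^1_z$ be the sum of the other terms containing only factors $\nu^0$ and $\nu^1$. Put

$$P_z=p(z)\delta_0+P^1_z,\qquad R_z=M_z-P_z.$$

If $U\sim\mathcal N(0,\ell^{-L-3}I)$ on a block, then $\sum_tU_t$ has conditional variance at least $\ell^{-L-4}$ given $U+G$. Since $\nu^1$ is smooth, it follows that

$$P^1_z\text{ is the convolution of a positive measure with }\mathcal N(0,\ell^{-L-4}). \tag{3.11}$$

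Next we describe the values of $z$ at which the negative terms cancel. For a block of size $k$ and $q\subseteq[k]$, let $H_{k,q}$ be the density of $\mathcal N(L\mathbf 1_q,h^2I+g^2\Lambda)$ with respect to $\mathcal N(0,h^2I+2g^2\Lambda)$. The logarithm of $H_{k,q}$ is a quadratic polynomial, and direct calculation gives

$$H_{k,q}(x+c\mathbf 1)=e^{cL|q|/h^2}H_{k,q}(x), \tag{3.12}$$

$$|\ln H_{k,q}(x)|=O\bigl(\ell^{1-\delta}+\ell^{-\delta}|x|^2/h^2\bigr),\qquad x\in\mathbb C^k. \tag{3.13}$$

For (3.13) we used $L^3/h^2=\ell^{1-2\delta}$ and $g^2/h^2=\ell^{-\delta}$.

For $1\le j\le L$, define a function of the coordinates of one unit by

$$D_j=\sum_{k=j}^L\ \sum_{q\subseteq[k],\,|q|=j}(-1)^{k-j}a_kH_{k,q}\ -\ \pi_jH_{j,[j]},$$

where each $H_{k,q}$ is evaluated on the block of size $k$. By (3.6), the coefficients in $D_j$ sum to zero.

Let $z'$ be obtained by subtracting from every coordinate of $z$ the average of $z$ over the reference sites. Put $h_1=h\ell^{1/2+\delta/8}$. Call $z$ *good* if

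- (a) the restriction of $z'$ to each block has norm at most $h_1$;
- (b) for each $j$, the average of $D_j(z')$ over the units is at least $-n^{-\eta/10}$.

Otherwise $z$ is *bad*.

**Lemma 3.4.** *There is $\beta=n^{o(1)}/(nn_1)$ such that $|R_z|\trianglelefteq\beta P_z$ for all $z$. Moreover, $R_z=R'_z+R''_z$, where*

$$R'_z\ge-\beta p(z)\delta_0,\qquad|R''_z|\trianglelefteq\beta P^1_z+\beta\mathbf 1\{z\text{ bad}\}\,p(z)\delta_0+\beta^2P_z.$$

*Proof.* A cell has $n_0L$ blocks. Put $\beta_1=4n_0L\beta_0$. Let $F_z$ be the sum of the terms with exactly one factor $\psi^0$ and all other factors $\nu^0$. Lemma 3.3 gives the following bounds, in the order $\trianglelefteq$, on sums of absolute values:

- $\beta_1P_z$ for the terms in $F_z$;
- $\beta_1P^1_z$ for the other terms with exactly one factor $\psi^0$ or $\psi^1$;
- $\beta_1^2P_z$ for the terms with at least two such factors.

Take $R'_z=F_z$ for good $z$, and $R'_z=0$ for bad $z$. It remains to bound $F_z$ from below when $z$ is good.

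The measure $F_z$ is supported on $\{0,L,\dots,L^2\}$. By (3.12), its mass at $jL$, for $j\ge1$, is a positive multiple of the average of $(D_j+\pi_jH_{j,[j]})(z')$ over the units. By (a), (b) and (3.13), this average is at least $n^{-o(1)}-n^{-\eta/10}>0$.

By (3.12), (3.13) and (a), the mass at 0 has absolute value at most $\varepsilon n_0n^{o(1)}p(z)$. The lemma follows with a suitable $\beta=\beta_1n^{o(1)}$. ∎

### 3.4. Detecting bad cells

We need a statistic that reacts to bad cells. It cannot be computed from $z$, since its terms would then have too many neighbours. We compute it from auxiliary noise instead.

Fix a tree on the sites of a cell, with degrees at most 3 and depth $O(\ell)$. Let $\xi^1,\dots,\xi^m$ be flows on this tree whose entries are independent standard normal variables. We call these entries *probes*. Put

$$y=(z+\partial\xi^1,\dots,z+\partial\xi^m),\qquad J=\Bigl\lceil\frac{8\eta\ell}{\delta\ln\ell}\Bigr\rceil=o(m).$$

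**Lemma 3.5.** *If $\eta$ is small enough, there is a function $\zeta(\xi)=\sum_i\zeta_i(\xi)$ with the following properties. It has at most $n^{0.001}$ terms. Each term has mean 0, is bounded in absolute value by $n^{0.001}$, and depends on at most $2J$ probes. If $z\sim\mathcal N(0,C)$ is independent of $\xi$, then for every value of $y$,*

$$\mathbb E(\zeta\mid y)\ge\mathbb P(z\text{ bad}\mid y)-2n^{-\eta/2}. \tag{3.14}$$

*Proof. Step 1: a polynomial in $z$.* Let $\tilde H_{k,q}$ be the Taylor polynomial of $H_{k,q}$ at 0 of degree $J$. Define $\tilde D_j$ from these polynomials as $D_j$ was defined from the $H_{k,q}$.

By (3.13), $|H_{k,q}|\le n^{o(1)}$ on the complex ball of radius $\ell^{\delta/8}h_1$. Since $\ell^{\delta J/8}\ge n^\eta$, Cauchy's estimates give

$$|H_{k,q}-\tilde H_{k,q}|\le n^{-\eta+o(1)}\quad\text{for }|x|\le h_1.$$

They also give $|\tilde H_{k,q}(x)|\le n^{o(1)}\max(1,|x|/h_1)^J$ for all $x$. Let

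$$Q(z)=\sum_{\text{blocks }b}\bigl(|z'_b|/h_1\bigr)^{2J}+4n^{\eta/5}\sum_{j=1}^L\Bigl(\frac1{n_0}\sum_{\text{units}}\tilde D_j(z')\Bigr)^2.$$

This polynomial has degree at most $2J$ and is unchanged by adding a constant to $z$. It satisfies $Q\ge\mathbf 1\{z\text{ bad}\}$.

Each $z'_b$ has covariance at most $3h^2I$. Hence

$$\mathbb E(|z'_b|/h_1)^{2J}\le\bigl(3(L+2J)\ell^{-1-\delta/4}\bigr)^J\le n^{-2\eta}.$$

Similarly $\mathbb E(|z'_b|/h_1)^{4J}\le1$, and $\mathbb P(|z'_b|>h_1)$ is negligible. By (3.13), $\mathbb EH_{k,q}(z'_b)^4\le n^{o(1)}$. It follows that $\mathbb E(D_j-\tilde D_j)(z')^2\le n^{-2\eta+o(1)}$.

Given the reference coordinates, the values of $D_j(z')$ on different units are independent. They have conditional mean 0, by (3.12) and because the coefficients of $D_j$ sum to zero. Their average therefore has second moment at most $n^{-\eta+o(1)}$. Altogether, $\mathbb EQ\le n^{-\eta/2}$.

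*Step 2: a polynomial in the probes.* Let $\xi^+=\sum_r\xi^r$. Given $y$, the pair $(z,\xi^+)$ is Gaussian, with a covariance that does not depend on $y$. Its conditional mean is $(C\theta,\partial^T\theta)$, where

$$\theta=(C+m^{-1}\partial\partial^T)^{-1}(z+m^{-1}\partial\xi^+).$$

Here we used that the differences $\xi^r-\xi^+/m$ are independent of $(z,\xi^+)$.

Let $\Psi$ be the operator that sums a flow along the paths from a root $t_0$, with signs chosen so that $\Psi\partial^T\theta=\theta-\theta_{t_0}\mathbf 1$. Put $\hat z=C\Psi\xi^+$. Since $C\mathbf 1=h^2\mathbf 1$, the conditional means of $\hat z$ and $z$ differ by a constant vector.

Let $U$ and $V$ be independent centred Gaussian vectors whose covariances are the conditional covariances of $z$ and $\hat z$, respectively. Define the real polynomial

$$\tilde Q(\xi)=\mathbb E_{U,V}\,Q(\hat z+U+iV).$$

If $V'$ is an independent copy of $V$, then every nonconstant monomial in $V'+iV$ has mean zero, by rotation invariance. Therefore

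$$\mathbb E(\tilde Q\mid y)=\mathbb E(Q(z)\mid y). \tag{3.15}$$

As a polynomial in $z'$, $Q$ has at most $n^{O(\eta)}\ell^{O(J)}$ monomials. By Cauchy's estimates, its coefficients obey the same bound. Each coordinate of $\hat z'$ is a linear form in $\ell^{O(1)}$ probes, with coefficients at most $\ell^{O(1)}$. The coordinates of $U$ and $V$ have variances at most $\ell^{O(1)}$.

Since $\ell^J=n^{8\eta/\delta+o(1)}$, it follows that $\tilde Q$ has at most $n^{O(\eta/\delta)}$ monomials, with coefficients at most $n^{O(\eta/\delta)}$. The implied constants here are absolute.

*Step 3: truncation.* Let $\tilde Q_1$ be $\tilde Q$ with every probe replaced by the nearest point of $[-2\ell,2\ell]$. Let $\zeta_0$ be $\tilde Q_1$ plus $2(1+\sup|\tilde Q_1|)$ times the number of probes of absolute value greater than $\ell$.

Given $y$, each probe is normal with variance at most 1. If all conditional means lie in $[-\ell,\ell]$, then $\mathbb E(|\tilde Q-\tilde Q_1|\mid y)$ is negligible. Otherwise some probe exceeds $\ell$ in absolute value with probability at least $1/2$, and so $\mathbb E(\zeta_0\mid y)\ge1$. Together with (3.15), this gives in both cases

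$$\mathbb E(\zeta_0\mid y)\ge\mathbb P(z\text{ bad}\mid y)-1/n.$$

Unconditionally, $\mathbb E\zeta_0-\mathbb EQ$ is negligible. Hence $\zeta=\zeta_0-\mathbb E\zeta_0$ satisfies (3.14).

Take the $\zeta_i$ to be the centred truncated monomials and the centred indicator terms. Their number and their size are at most $n^{O(\eta/\delta)}$, which is at most $n^{0.001}$ for small $\eta$. ∎

### 3.5. The variables

A *group* consists of $n$ cells and $\lceil2n^{0.9}\rceil$ random signs. List all the terms $\zeta_i$ of its cells, together with the signs. The list has length $n_2$, where $n\le n_2\le n^{1.002}$. Let $A$ be its sum, and let $u\in\mathbb R^{n_2}$ be the list multiplied by $n^{-0.1}$.

Each group also has the following variables:

- Gaussian vectors $v\sim\mathcal N(0,n^{-0.2}I)$ and $o\sim\mathcal N(0,I)$ in $\mathbb R^{n_2}$;
- four flows $b^1,\dots,b^4$ on $G_{n_2}$, whose entries are independent with density $\phi(x)\propto(1+x^2)^{-1000}$.

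Write $\langle x\rangle=(1+x^2)^{1/2}$. Operations on flows are taken entrywise.

Take $n_1$ groups, and add to each group $n_2$ *link sites* indexed by $[n_2]$. Let $n_3$ be the total number of sites, and place the graph $G_{n_3}$ on them. Let $\Xi$ be the divergence of independent $\mathcal N(0,dh^2)$ variables on its edges, plus independent $\mathcal N(0,D^2/n_3)$ variables at the sites.

The blocks, probes, signs and all the new underlying variables are taken independent. Our family consists of

$$\tfrac1m\bigl(\omega_t+\Xi_t+(\partial\xi^r)_t\bigr),\qquad t\text{ a site of a cell},\ r\in[m], \tag{3.16}$$

and, for each group and all $i,j\in[n_2]$,

$$\Xi_i-n^{-0.1}o_i, \tag{3.17}$$

$$\frac{n^{-0.1}}{n_2}\Bigl((u+\partial b^1)_i(v+\partial b^2)_j+\partial(\langle b^1\rangle b^3)_i+\partial(\langle b^2\rangle b^4)_j+o_i\Bigr). \tag{3.18}$$

Divergences sum to zero, so the sum of the whole family is

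$$X_0=\sum_t\omega_t+\sum_t\Xi_t+\sum_{\text{groups}}W. \tag{3.19}$$

Here

$$W=n^{-0.1}n_2\bar u\bar v=\kappa AZ,\qquad\kappa=n^{-0.3}n_2^{-1/2},$$

and $Z=n^{0.1}n_2^{1/2}\bar v$ is standard normal. Note that $\kappa n^{0.9}\ge n^{0.099}$.

So far the family has only a signed law. The main step of the proof is the following.

**Proposition 3.6.** *For large $n$, the joint law of (3.16)–(3.18) is a probability measure.*

### 3.6. Positivity

We first pass to a larger collection of variables whose law is easier to describe. By the spectral gap of $G_{n_3}$, we may write, in distribution,

$$\Xi=\Pi G+(G_0/n_3)\mathbf 1+G',$$

where $G\sim\mathcal N(0,h^2I)$, $G_0\sim\mathcal N(0,D^2)$ and $G'$ are independent and Gaussian. On each cell put $z=\omega+G$, as before.

Let $\Phi x$ be the flow of least norm on $G_{n_2}$ with divergence $\Pi x$. Then $|\Phi x|=O(|x|)$ and $\Phi\mathbf 1=0$. The *data* of a group are the vectors $y$ of its cells, together with

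$$\hat b^1=b^1+\Phi u,\quad\hat b^2=b^2+\Phi v,\quad\hat b^3=\bar v\hat b^1+\langle b^1\rangle b^3,\quad\hat b^4=\bar u\hat b^2+\langle b^2\rangle b^4, \tag{3.20}$$

$$W/n_2+n^{-0.1}o_i,\qquad W/n_2+G_i\qquad(i\in[n_2]). \tag{3.21}$$

The family (3.16)–(3.18) is a function of the data of all groups, of $X_0$, and of $G'$. Indeed, the large bracket in (3.18) equals

$$(\bar u\bar v+o_i)+(\partial\hat b^1)_i(\partial\hat b^2)_j+(\partial\hat b^3)_i+(\partial\hat b^4)_j,$$

which is determined by the data. For (3.16) and (3.17) we need in addition only $G'$ and $G_0-\sum_tG_t$. The latter equals

$$X_0-\sum_{\text{cell sites}}z_t-\sum_{\text{link sites}}(W/n_2+G_i),$$

and $y$ determines the sum of $z$ over a cell.

Since $G'$ is an independent Gaussian vector, it suffices to prove that the joint law of the data and $X_0$ is positive. We work with densities with respect to Lebesgue measure on the linear space in which the data take values.

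Fix the data of one group. Let $\mathcal L_1(u,v)$ be the density of (3.20) given $u$ and $v$. Let $\mathcal L_2(W)$ be the density of (3.21) given $W$. For each possible $u$, define a positive measure $\mathsf W_u$ on $\mathbb R$ by

$$\int f\,d\mathsf W_u=\mathbb E_v\bigl[f(\kappa AZ)\,\mathcal L_2(\kappa AZ)\,\mathcal L_1(u,v)\bigr].$$

Up to normalization, this is the conditional law of $W$ given $u$ and the data.

**Lemma 3.7.**

(a) *If $|A|\ge n^{0.9}$, then $\mathsf W_u$ has a density in $\mathcal F$.*

(b) *If $u$ has $|A|<n^{0.9}$ and $\tilde u$ has $|\tilde A|\ge2n^{0.9}$, then $\mathsf W_u\trianglelefteq\exp(n^{0.92})\,\mathsf W_{\tilde u}$.*

*Proof.* The function $\mathcal L_1$ is the product of

$$\prod_e\frac{\phi(\hat b^1_e-(\Phi u)_e)}{\langle\hat b^1_e-(\Phi u)_e\rangle}\ \phi\Bigl(\frac{\hat b^3_e-\bar v\hat b^1_e}{\langle\hat b^1_e-(\Phi u)_e\rangle}\Bigr)$$

and the same expression with $(\hat b^2,\hat b^4,v,u)$ in place of $(\hat b^1,\hat b^3,u,v)$. In particular it is bounded. The functions $(\ln\phi)'(x)$, $x(\ln\phi)'(x)$ and $(\ln\phi)''(x)$ are also bounded. Finally, $\ln\mathcal L_2$ is a concave quadratic with second derivative $O(n^{-0.8})$.

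(a) With $\Pi v$ fixed, the second derivative of $\ln\mathcal L_1$ in $\bar v$ is $O(n_2+|\Phi u|^2)=O(n_2)$. Its second derivative in $Z$ is therefore $o(1)$.

So, for fixed $\Pi v$, the logarithm of the resulting density of $W$ has second derivative at least

$$-2(\kappa A)^{-2}-O(n^{-0.8})\ge-D^{-2}.$$

Averaging over $\Pi v$ proves (a).

(b) In the formula for $\mathcal L_1$, first replace $\Phi u$ and $\Phi v$ by 0, and then replace $\bar u$ and $\bar v$ by 0. The bounds on the derivatives of $\ln\phi$ give, uniformly in the data,

$$|\ln\mathcal L_1(u,v)-\ln\mathcal L_1(0,0)|=O\bigl(n_2^{1/2}(|u|+|v|)\bigr).$$

We have $n_2^{1/2}|u|\le n^{0.903}$ and $|v|\le|\Pi v|+n^{-0.1}|Z|$. For every fixed real $c$, Gaussian concentration and Jensen's inequality give $\mathbb E\exp(cn_2^{1/2}|\Pi v|)=\exp(O(n^{0.902}))$. Hence

$$\Bigl|\ln\frac{\mathbb E(\mathcal L_1(u,v)\mid Z)}{\mathcal L_1(0,0)}\Bigr|\le n^{0.91}+\frac{Z^2}4.$$

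Let $f\in\mathcal F$ and $f_1=f\mathcal L_2$. Up to a factor $O(\exp(2n^{0.91}))$, it now suffices to compare $\mathbb Ef_1(sZ)$ with $\mathbb Ef_1(\tilde sZ)$, where

$$s^2=2\kappa^2A^2,\qquad\tilde s^2=\tfrac23\kappa^2\tilde A^2\ge s^2+D^2.$$

The function $\ln f_1(x)+x^2/D^2$ is convex. Jensen's inequality and a comparison of normal densities give

$$\mathbb Ef_1(sZ)\le e\,\mathbb Ef_1\bigl((s^2+D^2)^{1/2}Z\bigr)\le e\,(\tilde s/D)\,\mathbb Ef_1(\tilde sZ).$$

Since $\tilde s\le n$, this proves (b). ∎

At the fixed data, the contribution $\sum\omega_t+W$ of the group is described by the signed measure

$$\mathsf M=\int M_{z_1}*\cdots*M_{z_n}*\mathsf W_u.$$

The integral is over the signs, with uniform weight, and over the affine space of pairs $(z,\xi)$ consistent with the data, with the Gaussian density of $\xi$ as weight. Define $\mathsf P$ in the same way with $P_z$ in place of $M_z$. These measures are finite for almost all data.

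**Lemma 3.8.** *For almost all data, $\mathsf M=\mathsf M^++\mathsf E$, where $\mathsf M^+\ge\frac12\mathsf P$ and $|\mathsf E|\trianglelefteq o(1/n_1)\,\mathsf P$, uniformly in the data.*

*Proof.* Fix the variables of integration, and write $P^*=P_{z_1}*\cdots*P_{z_n}$. Substitute $M_z=P_z+R_z$ in each cell, and let $S$ be the set of cells in which $R_z$ is chosen. By Lemma 3.4, the term indexed by $S$ has absolute value $\trianglelefteq\beta^{|S|}P^*$. Note that $n\beta=n^{o(1)}/n_1\to0$.

*Large $|A|$.* If $|A|\ge n^{0.9}$, then Lemma 3.7(a) and (3.3) show that the integrand is at least

$$\bigl(2-(1+\beta)^n\bigr)P^**\mathsf W_u\ge\tfrac12P^**\mathsf W_u.$$

We put all of it into $\mathsf M^+$.

*Small $|A|$.* Now let $|A|<n^{0.9}$. In each cell outside $S$, expand further $P_z=p(z)\delta_0+P^1_z$. Call the cell *off* or *on* according to which term is chosen. We put three kinds of terms into $\mathsf M^+$.

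1. The terms with $S=\emptyset$. Their sum is $P^*$.
2. The terms with $S\ne\emptyset$ and at least $\sqrt n$ cells on. We have $\sqrt n\,\ell^{-L-4}\ge D^2$, so by (3.11) the convolution of the factors $P^1_z$ has a density in $\mathcal F$. By (3.3), the sum of these terms is at least $-((1+\beta)^n-1)P^*$.
3. The terms with $|S|=1$ and fewer than $\sqrt n$ cells on, with $R_z$ replaced by $R'_z$. Their sum is at least $-n\beta P^*$.

This gives $\mathsf M^+\ge\frac12\mathsf P$.

The remaining terms form $\mathsf E$. Those with $|S|\ge2$ contribute $\trianglelefteq(n\beta)^2\mathsf P$ in absolute value. The others have one factor $R''_z$ and fewer than $\sqrt n$ cells on. Applying Lemma 3.4 to that factor, we find

$$|\mathsf E|\trianglelefteq\bigl(2(n\beta)^2+2\beta n^{1-\eta/4}\bigr)\mathsf P+n\beta\,\mathsf P'. \tag{3.22}$$

Here $\mathsf P'$ is the part of $\mathsf P$ in which $|A|<n^{0.9}$, fewer than $\sqrt n$ cells are on, and at least $n^{1-\eta/4}$ of the off cells are bad. The coefficient of $\mathsf P$ in (3.22) is $o(1/n_1)$. So it suffices to prove that $\mathsf P'\trianglelefteq n^{-1}\mathsf P$.

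Fix the set of on cells, with fewer than $\sqrt n$ elements, and fix their variables $(z,\xi)$. This fixes the convolution of the factors $P^1_z$. The remaining weight, including the factors $p(z)$ but not $\mathsf W_u$, is proportional to a probability measure. Under this measure the signs are uniform, and the off cells are independent with the conditional laws of Lemma 3.5.

On the event that defines $\mathsf P'$,

$$\sum_{\text{off cells}}\bigl(\mathbf 1\{z\text{ bad}\}-\zeta\bigr)\ge n^{1-\eta/4}-4n^{0.9}.$$

The summands are bounded by $2n^{0.002}$ in absolute value, and their means are at most $2n^{-\eta/2}$ by (3.14). By Hoeffding's inequality [7], the event has probability at most $\exp(-n^{0.99})$.

On the other hand, $|A|\ge2n^{0.9}$ whenever all the random signs agree with the sign of $\sum\zeta$. This has probability at least $2^{-\lceil2n^{0.9}\rceil}$. Lemma 3.7(b) now gives

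$$\mathsf P'\trianglelefteq\exp\bigl(-n^{0.99}+n^{0.92}+2n^{0.9}\bigr)\mathsf P,$$

as required. ∎

*Proof of Proposition 3.6.* Fix the data of all groups. The corresponding density of $X_0$ is the convolution of the $n_1$ measures $\mathsf M$ with the density of $G_0$, which belongs to $\mathcal F$.

Expand each $\mathsf M$ as $\mathsf M^++\mathsf E$. By Lemma 3.8 and (3.3), the terms containing some factor $\mathsf E$ have total absolute value at most $(1+o(1/n_1))^{n_1}-1=o(1)$ times the term containing none. This holds pointwise, so the density is nonnegative. ∎

### 3.7. Completion of the proofs

*Proof of Theorem 2.1. Step 1: the sum.* There are $1/\varepsilon\le n^{1.26}$ blocks of each size. For $s$ in a bounded subset of $\mathbb C$, (3.7) and Lemma 3.2 give

$$\int\exp\Bigl(sL^{-2}\sum_t\omega_t\Bigr)\,d\nu=1+\varepsilon a_k(e^{s/L}-1)^k+O(n^{-2+o(1)}).$$

By (3.6), the product of these expressions over all blocks converges locally uniformly to $\exp(\lambda(e^s-1))$.

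The other terms of (3.19) are centred and independent of $\omega$. Their total variance is

$$D^2+n_1\kappa^2\,\mathbb EA^2=D^2+o(1)=o(L^4).$$

By Proposition 3.6, $X_0$ is a genuine random variable. Hence $X_0/L^2\to\mathrm{Po}(\lambda)$ in distribution, and its mean and variance tend to $\lambda$.

*Step 2: the graph.* Join two of the variables (3.16)–(3.18) in either of the following cases:

- they involve a common underlying independent scalar variable, other than a coordinate of $\omega$;
- they involve $\omega_t$ and $\omega_{t'}$, where $t$ and $t'$ are equal or adjacent in a block.

Here $\Xi$ has its original definition from Section 3.5. Since $G_k$ is a strong dependency graph for $\nu$, separated sets of variables have a product law. So this is a strong dependency graph.

Put $w=h\ell^{1/2+\delta}=L^{3/2}\ell^{2\delta}$. Give the variables (3.16), (3.17) and (3.18) the *weights* $w/m$, $w$ and $n^{-0.05}/n_2$, respectively. The variables at one site then have total weight $w$. A row or a column of (3.18) has total weight $n^{-0.05}$.

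Every closed neighbourhood has weight $O(w)$, for the following reasons.

- The neighbours of a variable (3.16) or (3.17) lie at $O(1)$ sites and in at most $n^{0.001}$ rows.
- The neighbours of a variable (3.18) lie in $O(n^{0.001})$ rows, in $O(1)$ columns, or at one link site, apart from at most $4J$ variables (3.16). These last have total weight at most $4Jw/m\le w$.

*Step 3: truncation.* Set each variable to 0 whenever its absolute value exceeds its weight. This preserves the dependency graph.

For (3.16) and (3.17) the change is negligible in mean square. Indeed, by (3.7) and Lemma 3.2, the law of each such variable, before division by $m$, is dominated by a mixture of bounded total mass. Its components are normal laws with means $o(w)$ and variances $O(h^2)$, possibly convolved with a marginal of $\rho$. We have $w^2/h^2=\ell^{1+2\delta}$. Also, the probability that $\rho$ uses more than $\sqrt L$ factors $\chi_t$ at a given site is negligible.

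For (3.18), the large bracket has bounded 1000th moment and is truncated at $n^{0.05}$. So the change has mean square $O(n^{-49})$.

There are fewer than $n^3$ variables. Hence $X_0$ changes by $o(1)$ in mean square.

*Step 4: coin tosses.* Centre the truncated variables. A centred variable $V$ of weight $w_V$ satisfies $|V|\le2w_V$. Replace it by $r_V=\lceil4n^2w_V\rceil$ indicators, each with success probability $\frac12+n^2V/r_V$, using fresh independent randomness for every indicator. Each indicator is then $\mathrm{Be}(1/2)$. Joining the indicators that come from equal or adjacent variables gives a strong dependency graph.

All weights exceed $n^{-2}$, and their sum is at most $n^{1.26}$. Therefore

$$\Delta_1=O(n^2w),\qquad n\le N=O(n^{3.26}).$$

The new centred sum is $n^2\sum V$ plus an uncorrelated error of variance at most $N/4=o(n^4)$. Thus $(X-\mathbb EX)/(nL)^2$ converges to $\mathrm{Po}(\lambda)-\lambda$, with convergence of the variance. For some $c>0$,

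$$\sigma/\Delta_1\ge cL^2/w\sim c\,\ell^{1/4-5\delta/2}.$$

Choose $\delta$ so that $1/4-5\delta/2>\gamma$. Since $\ln N\le4\ell$, we get $\sigma\ge\Delta_1(\ln N)^\gamma$ for large $n$.

*Step 5: other limits.* Before Step 4, take finitely many independent copies of the construction, with the same $n$ and with parameters $\lambda_i$. Multiply the variables of the $i$-th copy by a constant $x_i\ne0$, and their weights by $|x_i|$. This proves the theorem for every law

$$\sum_ix_i\bigl(\mathrm{Po}(\lambda_i)-\lambda_i\bigr),\qquad\sum_i\lambda_ix_i^2=1. \tag{3.23}$$

By Kolmogorov's representation, $F$ has characteristic function $\exp\int(e^{itx}-1-itx)x^{-2}\,\mathcal K(dx)$ for some probability measure $\mathcal K$. Approximating $\mathcal K$ by probability measures with finite support in $\mathbb R\setminus\{0\}$ shows that $F$ is a weak limit of laws (3.23). A diagonal argument completes the proof. ∎

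*Proof of Corollary 2.2.* Apply Theorem 2.1 with an exponent in $(\gamma,1/4)$ and with $F$ the law of $\mathrm{Po}(1)-1$. The right side of (2.2) tends to 0, while the left side does not.

If (2.1) held along this sequence, taking $t=x\sigma$ would give $\mathbb P(\mathrm{Po}(1)>1+x)\le Ce^{-cx^2}$ for all $x>0$. This is false for large $x$. ∎

*Proof of Proposition 2.3.* By [6, Section 9], the $r$-th cumulant of $X$ is at most $2^{r-1}r^{r-2}N\Delta_1^{r-1}$ in absolute value. So the cumulant series converges for $|s|<1/(2e\Delta_1)$, and $\mathbb Ee^{sX}$ has no zeros there. Hence $\mathbb Ez^X$ has no zeros within distance $c/\Delta_1$ of 1.

Theorem 1.2 of [13] states that if $X\in\{0,\dots,N\}$ and $\mathbb Ez^X$ has no zeros within distance $a\in(0,1)$ of 1, then $d_K(X^*)=O((\ln N)/(a\sigma))$. The result follows. ∎

## 4. Examples

**Example 4.1** (Cliques). Repeat each of $k$ independent fair coin tosses $\Delta_1$ times. Then $\sigma/\Delta_1=\sqrt k/2$, and the sum is asymptotically normal exactly when $\Delta_1=o(\sigma)$. Disjoint cliques are the usual test of sharpness for bounds in terms of the maximum degree; see [9, Section 4]. Theorem 2.1 shows that they are not the worst case once the true variance is prescribed.

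**Example 4.2** (Sequences and strings). For an $m$-dependent sequence of indicators we may take $\Delta_1\le2m+1$, and [12, Theorem 1.4] gives normality when $m+1=o(\sigma)$. This applies, for instance, to the number of occurrences of a word of length $m+1$ as a consecutive substring of a random string with independent letters. By Theorem 2.1, that theorem does not extend to strong dependency graphs with $\Delta_1$ in the role of $m$.

**Example 4.3** (The weaker definition). The main definition in [11] asks only that each variable be independent of the set of its non-neighbours. For that definition a counterexample is immediate.

Take independent random signs $\xi_0,\dots,\xi_k$, and consider the variables $\xi_i$ and $\xi_0\xi_i$ for $1\le i\le k$, joined in pairs. Then $\Delta_1=2$ and $\sigma^2=2k$, but the sum vanishes with probability at least $1/2$. For $k\ge2$ this graph is not a strong dependency graph, because every pair reveals $\xi_0$.

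## 5. Further remarks

**Remark 5.1.** We have not determined $\gamma_*$ in (2.3). The exponent $1/4$ comes from two square roots. Concealing a jump under Gaussian noise on $L$ sites gives a ratio $\sigma/\Delta_1$ of about $\sqrt L$. The bound $w_0=n^{o(1)}$ in Lemma 3.2 restricts $L$ to about $\sqrt{\ln n}$.

**Remark 5.2.** Our variables are not presented as functions of independent variables with separated sets using disjoint arguments. Indeed, their law is known to be positive only after the underlying variables have been integrated out. Theorem 2.1 makes no claim about that narrower class, which contains the U-statistics and subgraph counts treated in [11].

**Remark 5.3.** Several devices in the proof are adapted from elsewhere. Writing down a signed measure with a prescribed dependency graph, and then proving it positive, goes back at least to Shearer [16]. The role of rare large jumps in zero-free normal approximation was shown by Michelen and Sahasrabudhe; see [13]. Case 2 of Lemma 3.2 is in the spirit of expander pruning [14]. The concealment of a product in (3.18) follows the idea of additive masking in secure computation [3].
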